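# Robust Learning of Fixed-Structure Bayesian Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of learning a binary Bayesian network on a known graph when an adversary has replaced an $\epsilon$-fraction of the data. Cheng, Diakonikolas, Kane and Stewart showed that this can be done in polynomial time, from a near-optimal number of samples, with error independent of the dimension. We give a short, self-contained proof of their theorem. It rests on one inequality, which bounds the error of the current estimate by an observable tail score. No robust mean estimator is used as a subroutine. The argument also works under a weaker hypothesis and gives a smaller error.

## 1 Introduction

A Bayesian network describes a high-dimensional distribution by a directed acyclic graph and a table of conditional probabilities. When the graph is known and the data are clean, the table can be estimated by counting. A small fraction of outliers, however, can bias all the counts at once, and the resulting error grows with the dimension.

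Cheng, Diakonikolas, Kane and Stewart [CDKS18] gave the first efficient algorithm that avoids this loss. Their analysis is long. Cheng and Lin [CL21] simplified it by an iterative reduction to robust mean estimation, which leaves the handling of outliers to a substantial external theorem. This suggests the following question.

**Question 1.** *Does the full guarantee of [CDKS18] have a short proof from textbook inequalities?*

We show that it does.

### 1.1 Formal Setting and Our Results

**Definition 1 ($\epsilon$-Corrupted Samples).** A list of $N$ points is an *$\epsilon$-corrupted sample* from $P$ if it is obtained from $N$ independent draws from $P$ by changing at most $\epsilon N$ of them. The changes may depend arbitrarily on $P$ and on the draws.

**Bayesian Networks.** Let $G$ be a directed acyclic graph on $[d]$, numbered in topological order. An *index* $k=(i,a)$ consists of a node $i$ and a binary assignment $a$ to its parents. Let $m$ be the number of indices, and let $\Pi_k\subseteq\{0,1\}^d$ be the event that the parents of $i$ take the values $a$.

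The Bayesian network $P$ with table $p\in[0,1]^m$ generates $X_1,\dots,X_d$ in order, setting $X_i=1$ with probability $p_{i,a}$ when $\Pi_{i,a}$ holds. It is *$c$-balanced* if $p\in[c,1-c]^m$. We write
$$\alpha=\min_k P(\Pi_k),\qquad \gamma_k=P(\Pi_k)\,p_k(1-p_k),\qquad \gamma=\min_k\gamma_k .$$

**Our Results.** Our guarantee depends on $P$ only through $\gamma$, which the algorithm need not know.

**Theorem 2 (Main).** *There is an absolute constant $C$ such that the following holds. Let $P$ be a Bayesian network on $G$ with $\gamma\ge C\epsilon$, and let $S$ be an $\epsilon$-corrupted sample from $P$ of size*
$$N\ge C\,\frac{m\ln(1/\epsilon)+\ln(1/\tau)}{\epsilon^2}.$$
*Given $G,\epsilon,\tau$ and $S$, one can compute in time $O\big(Nd^2\epsilon^{-1}\log\frac{m}{\epsilon\tau}\big)$ a Bayesian network $Q$ on $G$ that, with probability at least $1-\tau$, satisfies*
$$d_{TV}(P,Q)\le\epsilon\sqrt{\ln(1/\epsilon)/\gamma}.$$

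The main theorem of [CDKS18] is a special case. As in the original proof, $\Omega(\cdot)$ hides a sufficiently large constant.

**Corollary 3 ([CDKS18, Theorem 3]).** *Let $0<\epsilon<1/2$, and let $P$ be $c$-balanced with $\alpha\ge\Omega(\epsilon\sqrt{\log(1/\epsilon)}/c)$. From $G,\epsilon,\tau$ and an $\epsilon$-corrupted sample of size $N=\widetilde\Omega(m\log(1/\tau)/\epsilon^2)$, one can compute in time $\widetilde O(Nd^2/\epsilon)$ a network $Q$ with $d_{TV}(P,Q)\le\epsilon\sqrt{\ln(1/\epsilon)}/(\alpha c)$, with probability at least $1-\tau$.*

Indeed, $c\le 1/2$ gives $\gamma\ge\alpha c/2\ge(\alpha c)^2$. The first inequality supplies the hypothesis of Theorem 2, and the second gives the error bound. The running time has a factor $\log(1/\tau)$ inside $\widetilde O$; a remark at the end of Section 3 removes it when $\tau$ is extremely small.

**Related Work.** Efficient robust estimation in high dimensions began with [DKK+16, LRV16], and spectral filtering is due to [DKK+16]. From [CDKS18] we take the residual vectors, their martingale structure, and the perturbation bound (3) below.

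The simplest previous treatment we know is [CL21]. It rescales the residuals by their empirical standard deviations, as we do, and the dependence on $1/\sqrt{\alpha c}$ already appears there. It proves a stability condition for the residuals around every candidate table, applies the estimator of [DHL19], and shows that repeating this contracts the error. The resulting algorithm runs in nearly linear time, which is faster than ours. It assumes $\alpha=\Omega((\epsilon\sqrt{\ln(1/\epsilon)})^{2/3}c^{-1/3})$, so it does not cover the whole range of Corollary 3.

Soft downweighting, scores that vanish on typical points, and charging lost good weight to lost bad weight are all standard devices; see [SCV18, DHL19, DK23]. Our contribution is the analysis that combines these ingredients, specifically Lemma 8. We invoke no result from any of these papers.

### 1.2 Overview of Algorithmic Techniques

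We keep a weight on each sample. In each round we fit a table $q$ by weighted counting and find the direction in which the standardized residuals vary most. Each sample is scored by how far its projection exceeds a fixed cutoff. If the aggregate score $\theta$ is small, we stop. Otherwise we reduce each weight in proportion to its squared score.

The obstacle is that clean residuals behave well around the true table $p$, while the algorithm sees residuals around $q$. Unlike in mean estimation, the two do not differ by a translation. We therefore work with weighted $L^2$ norms of just two projections: the one the algorithm chose, and the one along the error $q-p$. Passing between $p$ and $q$ is then a triangle inequality.

Comparing the two projections bounds the error in terms of $\theta$, and this one bound settles both cases. If $\theta$ is small, then $q$ is accurate. If $\theta$ is large, then the error of $q$ is negligible next to $\theta$, so almost all of the score belongs to outliers.

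Compared with [CDKS18], we need no threshold search, no empirical tail bound at every scale, and no analysis of matrices with deleted diagonals. Compared with [CL21], we need no stability around tables other than $p$, no contraction argument, and no inner estimator.

**Organization.** Section 2 collects two facts about Bayesian networks. Section 3 presents the algorithm and proves Theorem 2, and Section 4 concludes. The four lemmas are proved in the appendices.

## 2 Technical Preliminaries

From now on we assume $\gamma\ge C\epsilon$. Set
$$t=\sqrt{\tfrac12\ln(1/\epsilon)},\qquad R=t\sqrt\epsilon,\qquad \phi(z)=\max\{|z|-t,\,0\}.$$
We write $o(1)$ for a quantity bounded in absolute value by a function of $C$ alone that tends to $0$ as $C\to\infty$, and $o(A)$ for $o(1)\cdot A$. Since $\gamma\le1/4$, each of $\epsilon/\gamma$, $\epsilon$ and $1/t$ is $o(1)$. At the end, $C$ is fixed to be large enough.

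For nonnegative weights $\mu$ on $\{0,1\}^d$, let $|\mu|$ be the total mass and let $\|h\|_\mu=(\sum_x\mu(x)h(x)^2)^{1/2}$. Weights are never renormalized, so this seminorm is monotone in $\mu$. The function $\phi$ is $1$-Lipschitz, and $|z|\le t+\phi(z)$ gives
$$\|h\|_\mu\le t\sqrt{|\mu|}+\|\phi(h)\|_\mu. \tag{1}$$

The first lemma reduces learning $P$ to learning its table.

**Lemma 4.** *Let $Q$ be the network on $G$ with table $q$. If all ratios $q_k/p_k$ and $(1-q_k)/(1-p_k)$ are $1+o(1)$, then*
$$d_{TV}(P,Q)^2\le\Big(\frac14+o(1)\Big)\sum_kP(\Pi_k)\frac{(p_k-q_k)^2}{q_k(1-q_k)}.$$

For a table $q$, define the *residual vector* $f_q(x)\in\mathbb R^m$ by
$$f_q(x)_{i,a}=\mathbf 1[x\in\Pi_{i,a}]\,(x_i-q_{i,a}).$$
It has at most $d$ nonzero entries, so $\|f_q(x)\|_2^2\le d$. At the true table, the residuals are uncorrelated and sub-Gaussian.

**Lemma 5.** *Let $X\sim P$, $\|v\|_2\le1$ and $Z=v\cdot f_p(X)$. Then $\mathbb EZ=0$, $\mathbb EZ^2=\sum_k\gamma_kv_k^2$, and $\Pr[|Z|\ge T]\le2e^{-2T^2}$ for all $T\ge 0$. Moreover, $\mathbb E\,\phi(Z)^2\le\epsilon$.*

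## 3 Robust Learning Algorithm

### 3.1 Main Technical Lemma and Proof of Theorem 2

Let $s$ be the empirical distribution of the $N$ draws before corruption. For $k=(i,a)$ and $j\in\{0,1\}$, let $\Pi_k^j=\Pi_k\cap\{x_i=j\}$. We call $s$ *good* if it has the four properties below.

**Lemma 6.** *For $N$ as in Theorem 2, with probability at least $1-\tau/2$ the following hold for all $k,j$ and all $v$ with $\|v\|_2\le1$:*

- **(G1)** $|s(\Pi_k^j)-P(\Pi_k^j)|\le\epsilon$;
- **(G2)** $\big|\sum_xs(x)\,v\cdot f_p(x)\big|\le2\epsilon$;
- **(G3)** $\big|\,\|v\cdot f_p\|_s^2-\sum_k\gamma_kv_k^2\,\big|\le2\epsilon$;
- **(G4)** $\|\phi(v\cdot f_p)\|_s\le3\sqrt\epsilon$.

The algorithm maintains weights $w$, starting from the empirical distribution of $S$. For the analysis, let $g$ be the part of $w$ carried by unchanged samples, and $b$ the part carried by changed ones. Let $\ell$ be the clean weight that has been lost, either to the adversary or to the algorithm. We will maintain the invariant
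$$w=g+b,\qquad s=g+\ell,\qquad g,b,\ell\ge0,\qquad |b|\le\epsilon,\qquad|\ell|\le1.1\,\epsilon. \tag{I}$$

**Proposition 7 (Filtering).** *Suppose that $s$ is good and (I) holds. Algorithm 1 runs in time $O\big(Nd\epsilon^{-1}\log\frac m{\epsilon\tau}\big)$ and, with probability at least $1-\tau/(2d)$, does one of the following.*

*(i) It outputs $Q$ with $d_{TV}(P,Q)\le0.995\,\epsilon\sqrt{\ln(1/\epsilon)/\gamma}$.*

*(ii) It multiplies $w$, and hence $g$ and $b$, by a function with values in $[0,1]$. This removes more than $1.1\,\epsilon/d$ of mass, and $g$ loses at most one tenth as much as $b$.*

**Proof of Theorem 2.** Call Algorithm 1 until it outputs a network, giving up after $d$ calls or if a step is undefined. Assume that $s$ is good and that no call fails in the sense of Proposition 7. This has probability at least $1-\tau$.

Initially $|b|=|\ell|\le\epsilon$. Over all calls $b$ can lose at most $\epsilon$, so by induction $g$ loses at most $\epsilon/10$ and (I) persists. The total mass removed is thus at most $1.1\,\epsilon$, and case (ii) cannot occur $d$ times. Hence one of the calls ends in case (i). $\square$

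### 3.2 Algorithm `Filter-Fixed-Cutoff`

> **Algorithm 1** (input: $G$, $\epsilon$, $\tau$ and the weights $w$)
>
> 1. Compute $q_k=w(\Pi_k^1)/w(\Pi_k)$ and $\hat\gamma_k=w(\Pi_k)\,q_k(1-q_k)$. Let $\hat\gamma=\min_k\hat\gamma_k$ and $V=\{v\in\mathbb R^m:\sum_k\hat\gamma_kv_k^2=\hat\gamma\}$.
> 2. By the power method, find $v\in V$ such that $\|u\cdot f_q\|_w\le(1+\epsilon)\|v\cdot f_q\|_w$ for all $u\in V$.
> 3. Let $\theta=\|\phi(v\cdot f_q)\|_w$. If $\theta\le R/10$, output the network $Q$ with table $q$.
> 4. Otherwise, multiply each $w(x)$ by $1-\phi(v\cdot f_q(x))^2/d$.

Every vector in $V$ has Euclidean norm at most $1$. In particular, the multipliers in Step 4 lie in $[0,1]$. We now prove Proposition 7, leaving the implementation of Step 2 to the end.

**Setup and Structural Lemma.** By (G1) and (I), each $w(\Pi_k^j)$ is within $3\epsilon$ of $P(\Pi_k^j)$, and $P(\Pi_k^j)\ge\gamma$. Hence $w(\Pi_k)$, $q_k$, $1-q_k$ and $\hat\gamma$ are within a factor $1+o(1)$ of $P(\Pi_k)$, $p_k$, $1-p_k$ and $\gamma$, respectively. Lemma 4 then gives
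$$d_{TV}(P,Q)\le\Big(\frac12+o(1)\Big)\Delta,\qquad\text{where}\quad\Delta^2=\sum_kw(\Pi_k)\frac{(p_k-q_k)^2}{q_k(1-q_k)}. \tag{2}$$

The same quantity bounds the cost of exchanging $p$ and $q$. For $u\in V$, the Cauchy–Schwarz inequality gives
$$\|u\cdot f_q-u\cdot f_p\|_w^2\le\sum_xw(x)\|f_q(x)-f_p(x)\|_2^2=\sum_kw(\Pi_k)(p_k-q_k)^2\le\Delta^2. \tag{3}$$

Finally, $\gamma_k$ and $\hat\gamma_k$ are the values of $(\xi,\eta)\mapsto\xi\eta/(\xi+\eta)$ at the masses of $\Pi_k^0,\Pi_k^1$ under $P$ and under $w$. Both partial derivatives of this function lie in $[0,1]$, so $|\hat\gamma_k-\gamma_k|\le6\epsilon$. Together with (G3), this yields
$$\big|\,\|u\cdot f_p\|_s^2-\hat\gamma\,\big|\le8\epsilon\qquad\text{for all }u\in V. \tag{4}$$

The next inequality is the core of the argument. It bounds the unknown error $\Delta$ by the observed score $\theta$, whatever the size of $\theta$.

**Lemma 8.** *If $s$ is good, (I) holds, and $v$ is as in Step 2, then*
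$$\Delta\le\sqrt{\epsilon/\hat\gamma}\;(2.6R+2\theta).$$

**The Case of a Small Score.** Suppose $\theta\le R/10$. Lemma 8 gives $\Delta\le2.8\,\epsilon t/\sqrt{\hat\gamma}$, so by (2),
$$d_{TV}(P,Q)\le\Big(\frac{1.4}{\sqrt2}+o(1)\Big)\,\epsilon\sqrt{\ln(1/\epsilon)/\gamma}.$$
Since $1.4/\sqrt2<0.99$, we are in case (i).

**The Case of a Large Score.** Suppose $\theta>R/10$. Then $\sqrt\epsilon=R/t=o(\theta)$, and Lemma 8 gives $\Delta\le28\,\theta\sqrt{\epsilon/\hat\gamma}=o(\theta)$. Since $\phi$ is $1$-Lipschitz, $g\le s$ and $g\le w$, it follows from (3) and (G4) that
$$\|\phi(v\cdot f_q)\|_g\le\|\phi(v\cdot f_p)\|_s+\Delta=o(\theta).$$
Step 4 removes total mass $\theta^2/d>t^2\epsilon/(100d)>1.1\,\epsilon/d$. The part taken from $g$ is $\|\phi(v\cdot f_q)\|_g^2/d$, which is at most $1/11$ of the total. So we are in case (ii).

**Running Time.** Each node has at most $\log_2m$ parents, so the active indices of all samples can be listed in time $O(Nd\log(2m))$. Steps 1, 3 and 4 then take time $O(Nd)$.

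For Step 2, let $D=\mathrm{diag}(\hat\gamma_k)$ and
$$A=D^{-1/2}\Big(\sum_xw(x)f_q(x)f_q(x)^{T}\Big)D^{-1/2}.$$
It suffices to find a unit vector $z$ with $z^TAz\ge(1-\epsilon)\|A\|_2$ and to set $v=\sqrt{\hat\gamma}\,D^{-1/2}z$. The matrix $A$ is positive semidefinite, and by sparsity a product with $A$ costs $O(Nd)$.

Start the power method from a unit vector whose squared inner product with a top eigenvector is $\beta$. After $n=\lceil\epsilon^{-1}\ln\frac2{\beta\epsilon}\rceil$ steps, the normalized iterate has squared mass at most $(1-\epsilon/2)^{2n}/\beta\le\epsilon/2$ on eigenvalues below $(1-\epsilon/2)\|A\|_2$. It is therefore a valid $z$. A uniformly random start has $\beta=\Omega(\delta^2/m)$ with probability at least $1-\delta$. Taking $\delta=\tau/(2d)$ completes the proof of Proposition 7. $\square$

*Remark (very small $\tau$).* At the larger sample size of Corollary 3, the factor $\log(1/\tau)$ in the running time can be removed. Use only a random subsample of size $N_0=\Theta((m\log(1/\epsilon)+\log(1/\tau))/\epsilon^2)$, with parameters $1.001\epsilon$ and $\tau/2$. Its underlying clean draws are independent. By Hoeffding's inequality for sampling without replacement [Hoe63], at most a $1.001\epsilon$-fraction of it is corrupted, except with probability $\tau/2$. The constant $0.995$ absorbs the change in $\epsilon$.

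If $\log(1/\tau)>m$, start the power method from each of the $m$ basis vectors and keep the best result; one of these starts has $\beta\ge1/m$. The total time is $\widetilde O(N_0\min\{m,\log(2/\tau)\}\,d^2/\epsilon)=\widetilde O(Nd^2/\epsilon)$.

## 4 Conclusions and Future Directions

We have recovered the guarantee of [CDKS18] from a filter with a fixed cutoff and a single inequality relating its score to its error. We tracked numerical constants only to obtain the leading constant $1$ stated there. The resulting $C$ is very large, and we make no claim about practical performance.

It would be interesting to reach the nearly linear running time of [CL21] with an equally short argument. Another question is what this approach can give when $\gamma$ is smaller than $\epsilon$.

## A Omitted Proofs from Section 2

**Proof of Lemma 4.** Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions. Pinsker's inequality and the chain rule give
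$$2\,d_{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)=\sum_kP(\Pi_k)\,\mathrm{kl}(p_k\|q_k).$$
The function $r\mapsto\mathrm{kl}(r\|q_k)$ and its derivative vanish at $q_k$, and its second derivative is $1/(r(1-r))$. By Taylor's theorem, $\mathrm{kl}(p_k\|q_k)=(p_k-q_k)^2/(2r(1-r))$ for some $r$ between $p_k$ and $q_k$. By hypothesis, $r(1-r)=(1+o(1))\,q_k(1-q_k)$. $\square$

**Proof of Lemma 5.** Write $Z=\sum_iZ_i$, where $Z_i=\sum_av_{i,a}f_p(X)_{i,a}$. Conditioning on $X_1,\dots,X_{i-1}$ fixes the parent assignment $a$ of node $i$, and then $Z_i=v_{i,a}(X_i-p_{i,a})$. This has conditional mean $0$ and conditional variance $v_{i,a}^2p_{i,a}(1-p_{i,a})$. Martingale differences are orthogonal, so both moment formulas follow.

Under the same conditioning, $Z_i$ lies in an interval of squared length at most $\sum_{a'}v_{i,a'}^2$. Hoeffding's lemma states that a centered variable $Y$ in an interval of length $h$ has $\mathbb Ee^{\lambda Y}\le e^{\lambda^2h^2/8}$. Applying it for $i=d,\dots,1$ gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/8}$. Markov's inequality with $\lambda=\pm4T$ gives the tail bound. Finally, since $e^{-2t^2}=\epsilon$,
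$$\mathbb E\,\phi(Z)^2=\int_0^\infty2T\,\Pr[|Z|>t+T]\,dT\le\epsilon\int_0^\infty4Te^{-2T^2}dT=\epsilon.\qquad\square$$

## B Omitted Proofs from Section 3

### B.1 Conditions on the Clean Samples

**Proof of Lemma 6.** We use Bernstein's inequality in the following form [Ver18, Section 2.8]. If $\Pr[|Y|\ge T]\le4e^{-T}$ for all $T\ge0$, and $\epsilon\le1$, then the average of $N$ independent copies of $Y$ is within $\epsilon$ of $\mathbb EY$, except with probability $2e^{-\Omega(N\epsilon^2)}$.

Let $\mathcal C$ be a $\sqrt\epsilon$-net of the unit ball of $\mathbb R^m$, of size at most $(3/\sqrt\epsilon)^m$ [Ver18, Section 4.2]. Bernstein's inequality applies to the $2m$ indicators of the events $\Pi_k^j$. By Lemma 5, it also applies to $Z$, $Z^2$ and $\phi(Z)^2$, where $Z=v\cdot f_p(X)$ and $v\in\mathcal C$. By a union bound, with probability at least $1-\tau/2$ all these averages are within $\epsilon$ of their expectations. In particular, (G1) holds.

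The left sides of (G2) and (G3) are the absolute values of a linear form and a quadratic form in $v$. Each is at most $\epsilon$ on $\mathcal C$. Its maximum $M$ over the ball therefore satisfies $M\le\epsilon+2\sqrt\epsilon\,M$, so $M\le2\epsilon$.

For (G4), choose $v'\in\mathcal C$ within $\sqrt\epsilon$ of $v$. By (G3) and $\gamma_k\le 1/4$, we have $\|u\cdot f_p\|_s\le\|u\|_2$ for all $u$. Hence
$$\|\phi(v\cdot f_p)\|_s\le\|\phi(v'\cdot f_p)\|_s+\|(v-v')\cdot f_p\|_s\le\sqrt{2\epsilon}+\sqrt\epsilon\le3\sqrt\epsilon.\qquad\square$$

### B.2 The Structural Lemma

**Proof of Lemma 8.** We may assume $\Delta>0$. Put $y=\Delta\sqrt{\hat\gamma/\epsilon}$ and $K=R+\theta+y$. Our goal is $y\le2.6R+2\theta$. All error terms below are absorbed by the three estimates
$$\sqrt\epsilon=R/t=o(K),\qquad\Delta=y\sqrt{\epsilon/\hat\gamma}=o(K),\qquad\Delta\sqrt{\hat\gamma}=y\sqrt\epsilon=o(K^2).$$

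*The direction chosen by the algorithm.* By (3) and (4), $\|v\cdot f_q\|_g\le\sqrt{\hat\gamma+8\epsilon}+\Delta$. By (1), $\|v\cdot f_q\|_b\le R+\theta$. Adding the squares gives
$$\|v\cdot f_q\|_w^2\le\hat\gamma+(R+\theta)^2+o(K^2). \tag{5}$$

*The direction of the error.* Define
$$u_k=\frac{\sqrt{\hat\gamma}}{\Delta}\cdot\frac{q_k-p_k}{q_k(1-q_k)},\qquad h=u\cdot f_p.$$
Then $u\in V$, by the definition of $\Delta$. The definition of $q$ gives $\sum_xw(x)f_p(x)_k=w(\Pi_k)(q_k-p_k)$, and therefore
$$\sum_xw(x)h(x)=\Delta\sqrt{\hat\gamma}=y\sqrt\epsilon. \tag{6}$$

*Comparing the two.* By (3) and the choice of $v$, we have $\|h\|_w\le(1+\epsilon)\|v\cdot f_q\|_w+\Delta$. Square this and apply (5). The additional terms are $O\big(\epsilon(\hat\gamma+K^2)+\Delta(\sqrt{\hat\gamma}+K)+\Delta^2\big)=o(K^2)$, so
$$\|h\|_w^2\le\hat\gamma+(R+\theta)^2+o(K^2).$$
By (4), $\|h\|_s^2\ge\hat\gamma-8\epsilon$. By (1) and (G4), $\|h\|_\ell\le\sqrt{1.1}\,R+o(K)$. Since $b=w-s+\ell$, the two copies of $\hat\gamma$ cancel:
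$$\|h\|_b^2=\|h\|_w^2-\|h\|_s^2+\|h\|_\ell^2\le(R+\theta)^2+1.1R^2+o(K^2).$$
As $2.1<1.45^2$, we get $\|h\|_b\le1.45R+\theta+o(K)$.

Finally, expand $w=s-\ell+b$ in (6). Using (G2) on $s$, and Cauchy–Schwarz on $\ell$ and $b$, we obtain
$$y\sqrt\epsilon\le2\epsilon+\sqrt{1.1\,\epsilon}\,\|h\|_\ell+\sqrt\epsilon\,\|h\|_b.$$
Thus $y\le2.55R+\theta+o(R+\theta+y)$. For large enough $C$, this rearranges to $y\le2.6R+2\theta$. $\square$
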